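\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xout}{x_{\mathrm{out}}}
\DeclareMathOperator{\Poll}{Poll}

\title{Optimal Rates for Asynchronous Federated Learning\\ with Bidirectional Quantization and Buffered Aggregation}
\author{Claude}
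\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QAFeL, due to Ortega and Jafarkhani, quantizes both directions of communication in buffered asynchronous federated learning. Its original guarantee needs bounded gradients and an unbiased client quantizer, and its leading term grows with the gradient bound. We give an algorithm for the same system that needs neither assumption. For a fixed number of clients, its leading term does not depend on heterogeneity, staleness or either quantizer. We also prove a lower bound for all randomized algorithms. With at least two gradient evaluations per upload, and under mild restrictions on the parameters, the two bounds agree up to an absolute constant in all parameters at once. Finally, we sharpen the guarantee for QAFeL itself and show that no constant learning rates make it optimal.
\end{abstract}

\section{Introduction}

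In Federated Learning (FL), a server fits a model to data that stays with its clients. Two costs dominate large deployments: waiting for slow clients and transmitting large vectors. FedBuff~\cite{fedbuff} reduces the first by letting clients work on outdated models and collecting their updates in a buffer. QAFeL~\cite{qafel} also reduces the second, by quantizing all messages and keeping a hidden state common to the server and the clients.

The main theorem of~\cite{qafel} bounds the mean squared gradient norm after $T$ server steps by $\cO(1/\sqrt T)$, with a constant that involves a uniform gradient bound and the client quantizer. Later work weakened the assumptions~\cite{qafel2,yang} and found better rates for synchronous training~\cite{scallion,m4}, identical clients~\cite{shadowheart} or unquantized messages~\cite{ringleader}. To our knowledge, the best possible rate was unknown when noise, heterogeneity, partial participation, staleness and two quantizers act together. This paper determines it. Appendix~\ref{app:related} discusses earlier work and the origin of our tools.

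\paragraph{Contributions.} In this paper, we
\begin{itemize}
\item Design Nested QAFeL (N-QAFeL), which accepts \emph{biased quantizers in both directions} and unbounded gradients. Its complexity has no cross term between staleness and quantization, and it improves on the best bounds we know even without staleness.
\item Prove a \emph{matching lower bound} for all randomized algorithms.
\item Show that any quantizer with parameter $\delta$ yields an \emph{unbiased} one with relative second moment at most $2/\delta$, still using one message.
\item Remove the gradient bound and the cross term from the guarantee for \emph{QAFeL itself}, and show that its remaining heterogeneity term cannot be avoided.
\end{itemize}

\section{System description}
\label{sec:system}

We keep the communication pattern of QAFeL. There are $N$ clients. At each server step $t=0,\dots,T-1$, the buffer receives the uploads of $K$ \emph{jobs}, and the server then broadcasts one quantized vector $q^t$. A job is run by one client. It makes at most $P$ stochastic gradient calls, at points of its choice, and uploads one quantized vector. A job that arrives at step $t$ with \emph{staleness} $\tau'$ has read $q^0,\dots,q^{t-\tau'-1}$. Clients remember their earlier jobs, and they access their losses only through gradient calls. All parties share a random seed and a clock, so a job knows the step at which it uploads. After $T$ steps, the server outputs a point $\xout$.

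\begin{definition}[Quantizer]
\label{def:q}
A possibly random map $Q:\R^d\to\R^d$ is a quantizer with parameter $\delta\in(0,1]$ if $\E\norm{Q(v)-v}^2\le(1-\delta)\norm v^2$ for all $v$.
\end{definition}

The clients use $Q_c$ and the server uses $Q_s$, with parameters $\delta_c$ and $\delta_s$. Every call uses fresh independent randomness. A sender may evaluate its quantizer privately. It sees the message that it transmits, but cannot redraw it.

\paragraph{Unbiased uploads.}
Uploads pass through a map $U$ that satisfies
\begin{equation}
\label{eq:U}
\E\, U(v)=v,\qquad \E\norm{U(v)}^2\le\omega\norm v^2 .
\end{equation}
If $Q_c$ is unbiased, as in~\cite{qafel}, take $U=Q_c$ and $\omega=2-\delta_c$. Otherwise, the shared seed gives each job an independent integer $J\ge0$ with $\Pr(J=j)=p_j:=\frac{\delta_c}2(1-\frac{\delta_c}2)^j$. The client privately computes $r_0=v$ and $r_{j+1}=r_j-\frac12Q_c(r_j)$ for $j<J$. It transmits only $Q_c(r_J)$, and both sides set
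\begin{equation}
\label{eq:debias}
U(v)=Q_c(r_J)/(2p_J).
\end{equation}
By Lemma~\ref{lem:debias}, this map satisfies~\eqref{eq:U} with $\omega=2/\delta_c$.

\paragraph{Polls.}
All parties keep the hidden state $\hat x$ of QAFeL, which is the initial point $x^0$ plus the sum of the broadcasts. Client $n$, whose loss is $F_n$, also keeps a vector $h_n$, initially zero. The server keeps only their mean $\bar h$.

A \emph{poll of size $b$} estimates the mean of vectors $v_1,\dots,v_N$ that are fixed when it starts. A job samples $v_n=\nabla F_n(x)-h_n$ by averaging $P$ gradient calls. It samples $v_n=\nabla F_n(x)-\nabla F_n(x')$ with $\lfloor P/2\rfloor$ independent calls at each point. Here $x$ and $x'$ are current or past hidden states.

Round $b$ up to a multiple of $K$. The server broadcasts zero throughout the poll. The jobs of the first $\tau$ steps are ignored, where $\tau$ bounds the staleness, so all later jobs know $x$ and $x'$. Each of the next $2b$ jobs draws one sample. Let $y_i$ be the mean of the samples that the client of job $i$ has drawn among jobs $1,\dots,i$. The first $b$ jobs upload zero, and the others produce
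\[
\Poll_b(v_n)=\frac1b\sum_{i=b+1}^{2b}U(y_i).
\]
A \emph{calibration of size $b$ at $x$} follows the same timetable with $v_n=\nabla F_n(x)$. Each of its last $b$ jobs, run by a client $n$, sends $u=U(y_i-h_n)$. Then $h_n\gets h_n+u/\omega$ and $\bar h\gets\bar h+u/(\omega N)$.

\paragraph{Iterations.}
Fix an integer $m\ge1$. Iteration $k$ spans several server steps and starts at $x_k=\hat x$. The server forms the gradient estimate
\begin{equation}
\label{eq:g}
g_k=\begin{cases}
\bar h+\Poll_{b_3}\big(\nabla F_n(x_k)-h_n\big)&\text{if } m^2\mid k,\\
g_{k-m}+\Poll_{b_2}\big(\nabla F_n(x_k)-\nabla F_n(x_{k-m})\big)&\text{if } m\mid k,\ m^2\nmid k,\\
g_{k'}+\Poll_{b_1}\big(\nabla F_n(x_k)-\nabla F_n(x_{k'})\big)&\text{otherwise, with } k'=m\lfloor k/m\rfloor .
\end{cases}
\end{equation}
We call these top, middle and bottom polls. When $N$ is small, a calibration precedes each top poll. The server then spends $r$ steps on
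\begin{equation}
\label{eq:down}
q^t\gets Q_s(x_k-\gamma g_k-\hat x),\qquad \hat x\gets\hat x+q^t,
\end{equation}
and the resulting hidden state is $x_{k+1}$. Appendix~\ref{app:code} gives the pseudocode, and Appendix~\ref{app:remarks} covers some variants.

\section{Formulation and convergence analysis}
\label{sec:analysis}

We seek a stationary point of $f=\frac1N\sum_{n=1}^NF_n$, where $f(x^0)-\inf f\le F^*$. Throughout, $C$ and $c$ denote positive absolute constants.

\begin{assumption}[Stochastic gradients]
\label{a:noise}
A call at $x$ by client $n$ uses fresh randomness and returns a vector with mean $\nabla F_n(x)$ and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Smoothness]
\label{a:smooth}
For all $x,x'$, $\ \frac1N\sum_n\norm{\nabla F_n(x)-\nabla F_n(x')}^2\le L^2\norm{x-x'}^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]
\label{a:het}
For all $x$, $\ \frac1N\sum_n\norm{\nabla F_n(x)-\nabla f(x)}^2\le\zeta^2$.
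\end{assumption}

\begin{assumption}[Arrivals and staleness]
\label{a:arr}
The clients of successive jobs are independent, uniform on $\{1,\dots,N\}$, and independent of the gradient, quantizer and seed randomness. Every staleness is at most $\tau$.
\end{assumption}

The setting of~\cite{qafel} satisfies these assumptions. There each $F_n$ is $L$-smooth, the bound $\norm{\nabla F_n}^2\le G$ allows $\zeta^2=G$, uniform arrivals are used in the proof, and $\tau=\tau_{\max,K}$. We assume no smoothness of individual stochastic gradients.

\begin{theorem}[Optimal complexity order]
\label{thm:main}
Let $0<\eps\le LF^*$, $B=\sigma^2/(P\eps)$, $H=\min\{N,1+\zeta^2/\eps\}$, and
\begin{equation}
\label{eq:T}
T^\star=\frac{LF^*}{\eps}\left(\tau+\frac1{\delta_s}+\frac{B+\min\{\omega B,\sqrt{\omega NB}\}+\omega\sqrt H}{K}\right)+\frac{\omega N}{K}\log\Big(1+\frac{\zeta^2}{N\eps}\Big).
\end{equation}
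\begin{itemize}
\item[(a)] Under Assumptions~\ref{a:noise}--\ref{a:arr}, for $P\ge2$ and any quantizers, N-QAFeL attains $\E\norm{\nabla f(\xout)}^2\le\eps$ within $CT^\star$ server steps. For $P=1$, the same holds with $H$ in place of $\sqrt H$.
\item[(b)] Let $N\ge2$, $\eps\le c\min\{LF^*,\zeta^2\}$, $\zeta^2\le NLF^*$ and $\omega=2/\delta_c$. There are quantizers with parameters $\delta_c,\delta_s$ such that every randomized algorithm with $T\le cT^\star$ steps has $\E\norm{\nabla f(\xout)}^2>\eps$ on some instance of Assumptions~\ref{a:noise}--\ref{a:arr}, in a sufficiently large dimension. In this instance every $F_n$ is $L$-smooth.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. If $\zeta^2>NLF^*$, part (b) applies with $NLF^*$ in place of $\zeta^2$, which changes only the argument of the logarithm. For unbiased client quantizers we have $\omega\le2$, and the case $\delta_c=1$ of part (b) is the matching bound. The next corollary has the form used in~\cite{qafel}, which is free of $N$.

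\begin{corollary}[Convergence rate]
\label{cor:rate}
Let $P\ge2$ and $\Theta=\tau+1/\delta_s+\omega/K$. Given $T$ steps, N-QAFeL attains
\begin{equation}
\label{eq:rate}
\E\norm{\nabla f(\xout)}^2=\cO\left(\sqrt{\frac{\omega LF^*\sigma^2}{KPT}}+\Big(\frac{\omega LF^*\zeta}{KT}\Big)^{2/3}+\frac{LF^*\Theta}{T}+\frac{\omega\zeta^2}{KT}\right).
\end{equation}
\end{corollary}

Three features stand out. (i) Heterogeneity is absent from the $1/\sqrt T$ term, however large $N$ is. (ii) Staleness, server quantization and client quantization contribute separate summands. (iii) For fixed $N$ and $\sigma>0$, the leading term of~\eqref{eq:T} as $\eps\to0$ is $LF^*\sigma^2/(KP\eps^2)$, which is the cost of unquantized minibatch SGD.

Table~\ref{tab} compares~\eqref{eq:T} with two strong synchronous bounds. The term $\omega N$ of SCALLION becomes at most $\omega\sqrt N$. At $K=N$, the term $(\omega^2B/N)^{1/3}$ of M4 becomes at most $(\omega B/N)^{1/2}$. This is smaller whenever the former exceeds $B/N$.

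\begin{table}[ht]
\centering
\caption{Server steps divided by $LF^*/\eps$, without constants and start-up costs. For M4 we omit the downlink terms, since it sends a different message to each client.}
\label{tab}
\smallskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
Algorithm&Setting&Complexity\\
\midrule
SCALLION~\cite{scallion}&$\tau=0$, $\delta_s=1$, unbiased&$\omega(B+N)/K+(N/K)\sqrt{\omega B/K}$\\
M4~\cite{m4}&$\tau=0$, $K=N$, unbiased&$1+B/N+(\omega^2B/N)^{1/3}+\omega/\sqrt N$\\
QAFeL (Proposition~\ref{prop:qafel})&this section&$\tau+1/\delta_s+\omega(1+B+\zeta^2/\eps)/K$\\
N-QAFeL and lower bound&this section&$\tau+1/\delta_s+(B+\min\{\omega B,\sqrt{\omega NB}\}+\omega\sqrt H)/K$\\
\bottomrule
\end{tabular}
\end{table}

We also improve the guarantee for the original algorithm. In QAFeL, a job of client $n$ at step $t$ takes $P$ SGD steps of size $\eta_\ell$ from $y_0=\hat x^{t-\tau_n(t)}$ and uploads $U(y_0-y_P)$. The server subtracts $\eta_g$ times the buffer mean from its model $x^t$ and broadcasts $Q_s(x^{t+1}-\hat x^t)$. Write $R=\frac1T\sum_{t<T}\E\norm{\nabla f(x^t)}^2$.

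\begin{proposition}[Convergence of QAFeL]
\label{prop:qafel}
Let Assumptions~\ref{a:noise}--\ref{a:arr} hold, with each $F_n$ $L$-smooth and the values $\tau_n(t)$ fixed in advance. Put $\gamma=\eta_g\eta_\ell P$, $\lambda=\eta_\ell PL$ and $\Sigma^2=\sigma^2/P+\zeta^2$. If $\lambda\le c$ and $\gamma L\Theta\le c$, then
\[
R\le C\Big(\frac{F^*}{\gamma T}+\Big(\frac{\gamma L\omega}K+\lambda^2\Big)\Sigma^2\Big).
\]
Optimizing $\gamma$ and taking $\lambda$ small gives $R=\cO\big(\sqrt{\omega LF^*\Sigma^2/(KT)}+LF^*\Theta/T\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:qafel}.

\section{A worked example}
\label{sec:example}

We report no simulations. Instead we solve one instance exactly, which shows that a change of algorithm is needed to reach~\eqref{eq:rate}. Take two clients with losses $\frac L2x^2\pm\zeta x$ on $\R$, exact gradients, no staleness and no quantization. Let $f(x^0)=F^*$.

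\begin{proposition}[QAFeL is not optimal]
On this instance, for all $P$ and all constant learning rates, QAFeL has $R\ge\min\{LF^*,\sqrt{LF^*\zeta^2/(2KT)}\}$.
\end{proposition}

\begin{proof}
Let $a=\eta_g(1-(1-\eta_\ell L)^P)$. Then $Lx^{t+1}=(1-a)Lx^t-a\zeta\xi_t$, where $\xi_t$ is a mean of $K$ independent signs. Hence $G_t=\E f'(x^t)^2$ satisfies
\begin{equation}
\label{eq:exact}
G_{t+1}=(1-a)^2G_t+a^2\zeta^2/K,\qquad G_0=2LF^*.
\end{equation}
If $a\notin(0,2)$, then $R\ge G_0$. Otherwise, put $\theta=\frac1T\sum_{t<T}(1-a)^{2t}$, so that $R=\theta G_0+(1-\theta)\frac{a\zeta^2}{(2-a)K}$. If $\theta\ge\frac12$, we are done. If $\theta<\frac12$, then $(1-a)^{2T}<\frac12$, and so $\theta=\frac{1-(1-a)^{2T}}{Ta(2-a)}\ge\frac1{4aT}$. Thus $R\ge\frac{G_0}{4aT}+\frac{a\zeta^2}{4K}$, and the AM--GM inequality gives the claim.
\end{proof}

The example also shows that the bounds printed in~\cite{qafel,qafel2} understate the effect of heterogeneity; see Appendix~\ref{app:correction}.

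\section{Conclusion}

We determined the minimax complexity of buffered asynchronous FL with bidirectional quantization, for $P\ge2$ and the parameter range of Theorem~\ref{thm:main}(b). Staleness and the two quantizers have additive costs, and heterogeneity affects only lower-order terms. N-QAFeL uses the problem constants and ignores some jobs, and its practical performance is untested. The lower bound is a worst case over quantizers, so a particular quantizer may allow more. The optimal dependence on $H$ for $P=1$, nearly identical clients, and nonuniform arrivals are not settled here.

\newpage
\part*{Appendix}
\appendix

\section{Related work}
\label{app:related}

The journal version of QAFeL~\cite{qafel2} replaces bounded gradients by bounded heterogeneity. Yang et al.~\cite{yang} treat biased uplink compression with nonuniform participation, under a step size restriction of order $\tau^{-3/2}$. Without quantization, there are rates in terms of the average delay~\cite{koloskova} and optimal running times for workers with given speeds~\cite{rennala,ringleader}. Those arrival models differ from ours, and we do not subsume them.

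Among compressed methods, the closest bounds are those of~\cite{scallion,m4} in Table~\ref{tab}. Several terms of~\eqref{eq:T} were known in special cases. With exact gradients and unbiased compressors, $\omega\sqrt N/K$ appears in~\cite{marina,dashapp}. For identical clients with $K=N$, the term $\sqrt{\omega B/N}$ appears in~\cite{shadowheart}. Heterogeneity terms of order $T^{-2/3}$ appear in~\cite{mime,patel}, without quantization and with smooth stochastic gradients. The lower bound of~\cite{neolithic} has a term $LF^*/(\delta_c\eps)$ that does not decrease with $N$. It uses compressors whose randomness is shared among clients, so it does not conflict with Theorem~\ref{thm:main}.

Our algorithm borrows the hidden state from~\cite{qafel,ef21p}, repeated compression from~\cite{neolithic}, and the update of $h_n$ from~\cite{diana}. Freezing the model while a batch is collected follows~\cite{rennala}. Recursive and nested gradient estimates come from~\cite{spider,snvrg}, and our descent inequality is that of~\cite{page}. The map~\eqref{eq:debias} is a single-term estimator in the sense of~\cite{rhee}. Zukerman et al.~\cite{mlmc} applied such estimators to multilevel families of compressors, and Horv\'ath and Richt\'arik~\cite{induced} remove bias with a second message. Lemma~\ref{lem:debias} adds the bound $2/\delta_c$ for an arbitrary quantizer.

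Our lower bound builds on the chains of~\cite{carmon} and on the random revelation and smoothed progress indicator of~\cite{arjevani}. Peng et al.~\cite{peng} proved the $\sqrt N$ lower bound for finite sums with individually smooth components, and the idea of spreading each link thinly over the components is theirs. We give a self-contained construction that also controls heterogeneity, noise and communication.

\section{Additional remarks}
\label{app:remarks}

\subsection{Other quantizers and full participation.}
Theorem~\ref{thm:main}(a) uses the uplink only through~\eqref{eq:U}, so it covers unbiased compressors of any variance. If $Q_s$ is unbiased, then $\E\norm{Q_s(v)/2-v}^2\le\frac12\norm v^2$. Using $Q_s/2$ therefore replaces $1/\delta_s$ by $2$.

Part (a) also holds when $K=N$ and every client runs one job per step. In the proof of Lemma~\ref{lem:poll}, we then have $l_i\ge b/N$ for $i>b$, and the third sum vanishes. In Lemma~\ref{lem:cal}, each client applies the one-job inequality $b/N$ times.

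\subsection{Unbounded heterogeneity.}
If we set $H=N$, the proof uses Assumption~\ref{a:het} only at $x^0$. Part (a) then holds for arbitrarily heterogeneous clients, with $\zeta$ measured at $x^0$ and $\cO(\omega N/K)$ extra steps.

\subsection{Median staleness.}
Suppose that the staleness of each buffer slot is fixed independently of the clients, but is not bounded. Choose any $\tau$. Let each poll or calibration use the first $2b$ jobs of staleness at most $\tau$ after its waiting period. A constant number of control bits per message marks the phases and tells each job its role. The error analysis is unchanged. A poll or calibration spans at most $K(\tau+1)+2b$ such jobs, and~\eqref{eq:down} spans at most $Kr$. The run therefore ends once $\cO(KT^\star)$ of them have arrived, so $\tau$ may be taken to be the median staleness.

\subsection{The earlier bounds for QAFeL.}
\label{app:correction}
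Fix $\eta_g$ and let $\eta_\ell$ be small. By~\eqref{eq:exact}, $R$ tends to $\eta_g\eta_\ell PL\zeta^2/(2K)+\cO(\eta_\ell^2)$ as $T\to\infty$. If $|Lx^0|\le\zeta$, all iterates stay in $\{|Lx|\le\zeta\}$. Extending the losses linearly outside this interval gives $G=4\zeta^2$.

The bound in~\cite[Theorem F.1]{qafel} tends to $4\eta_g\eta_\ell LG/K+\cO(\eta_\ell^2)$, which is too small when $P>32$. Its term $4G$ needs a factor $P$, because all local steps of a job share one client. The bound in the main theorem of~\cite{qafel2} tends to $\cO(\eta_\ell^2)$ on this instance, so under random arrivals it needs a client sampling term as well. We use neither theorem.

\section{Full pseudocode for N-QAFeL}
\label{app:code}

Polls and calibrations are defined in Section~\ref{sec:system}, and the parameters in~\eqref{eq:par}. The timetable is deterministic, so it needs no control messages. In the background, each client adds the broadcasts to $\hat x$ and stores the earlier point required by~\eqref{eq:g}.

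\begin{algorithm}[ht]
\caption{N-QAFeL}
\begin{algorithmic}[1]
\STATE $\hat x\gets x^0$, $\bar h\gets0$, and $h_n\gets0$ at every client
\FOR{$k=0,\dots,I-1$}
\STATE $x_k\gets\hat x$
\IF{$H=N$ and $m^2\mid k$}
\STATE calibrate at $x_k$, with size $b_0$ if $k=0$ and $b_3$ otherwise
\ENDIF
\STATE run one poll and form $g_k$ by~\eqref{eq:g}
\FOR{$r$ server steps, ignoring uploads}
\STATE broadcast $q\gets Q_s(x_k-\gamma g_k-\hat x)$ and set $\hat x\gets\hat x+q$
\ENDFOR
\ENDFOR
\STATE output $\xout$ drawn uniformly from $x_0,\dots,x_{I-1}$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis and proof}
\label{app:upper}

Every sample in a poll or calibration has variance at most $\varsigma^2:=6\sigma^2/P$, since $2/\lfloor P/2\rfloor\le6/P$ for $P\ge2$. Define the nonincreasing functions
\[
\phi(b)=\varsigma^2\min\{1,N/b\},\qquad \nu(b)=\frac{2\varsigma^2+\omega\phi(b)}{b}.
\]

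\paragraph{Conditions on the parameters.}
Let $m=\lfloor H^{1/4}\rfloor$ if $P\ge2$. Let $m=1$ if $P=1$, so that only top polls occur. Let $b_1$ be the least integer with $b_1\ge\omega m^2$ and $\nu(b_1)\le\eps/80$. Set
\begin{equation}
\label{eq:par}
\begin{gathered}
b_2=mb_1,\qquad b_3=b_1+\lceil16\omega H\rceil,\qquad b_0=b_3+\big\lceil\omega N\log\big(1+\zeta^2/(N\eps)\big)\big\rceil,\\
\gamma=1/(4L),\qquad r=\lceil4/\delta_s\rceil,\qquad I=\lceil64LF^*/\eps\rceil .
\end{gathered}
\end{equation}

\begin{theorem}[Convergence of N-QAFeL]
\label{thm:conv}
Under Assumptions~\ref{a:noise}--\ref{a:arr}, these parameters give $\frac1I\sum_{k<I}\E\norm{\nabla f(x_k)}^2\le\eps$.
\end{theorem}

\paragraph{Proof sketch.}
Waiting $\tau$ steps removes staleness, and $r$ broadcasts deliver a gradient step with small relative error. The difficulty is that a sampled gradient difference stays noisy even when its two points are close, so noise accumulates along a chain of differences. In~\eqref{eq:g}, only middle polls are chained. They occur once in $m$ iterations, so they can be $m$ times larger at no extra order of cost, and fewer than $m$ of them accumulate. The remaining errors are absorbed by the descent inequality.

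\paragraph{Complexity analysis.}
We deduce Theorem~\ref{thm:main}(a) from Theorem~\ref{thm:conv}. The inequality $\nu(b)\le\eps/80$ holds once $b\ge320\varsigma^2/\eps$ and $\omega\varsigma^2\min\{1/b,N/b^2\}\le\eps/160$. Thus
\[
b_1=\cO\big(\omega m^2+B+\min\{\omega B,\sqrt{\omega NB}\}\big).
\]
A poll or calibration of size $b$ takes at most $\tau+2+2b/K$ steps. There are at most $I$ bottom polls, $I/m$ middle polls and $1+I/m^2$ top polls. The number of steps is therefore at most
\[
I(r+2\tau+4)+\frac2K\Big(2Ib_1+2\Big(1+\frac I{m^2}\Big)b_3+b_0-b_3\Big).
\]
Here $I=\cO(LF^*/\eps)$, and $\sqrt H/4\le m^2\le\sqrt H$ for $P\ge2$. Also $H\le1+2N\log(1+\zeta^2/(N\eps))$, because $\min\{1,u\}\le2\log(1+u)$. The total is $\cO(T^\star)$. For $P=1$, the term $I\omega H/m^2$ gives $H$ in place of $\sqrt H$.

For Corollary~\ref{cor:rate}, use $\sqrt H\le1+\zeta/\sqrt\eps$ and $\log(1+u)\le u$ to get
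\[
T^\star\le\frac{LF^*}\eps\Big(\Theta+\frac{2\omega B}K+\frac{\omega\zeta}{K\sqrt\eps}\Big)+\frac{\omega\zeta^2}{K\eps}.
\]
Take $\eps$ to be a large constant times the expression in~\eqref{eq:rate}, so that $CT^\star\le T$. If this $\eps$ exceeds $LF^*$, output $x^0$, for which $\norm{\nabla f(x^0)}^2\le2LF^*$.

\subsection{Detailed proof of Theorem~\ref{thm:conv}.}
Write $d_k=\E\norm{x_{k+1}-x_k}^2$ and, with sums over $k<I$,
\[
\cG=\sum_k\E\norm{\nabla f(x_k)}^2,\qquad\cS=\sum_kd_k,\qquad\cE=\sum_k\E\norm{g_k-\nabla f(x_k)}^2 .
\]
All terms are finite, by induction on $k$. Put $\tilde g_k=(x_k-x_{k+1})/\gamma$. Each broadcast in~\eqref{eq:down} multiplies the mean squared distance from $\hat x$ to $x_k-\gamma g_k$ by at most $1-\delta_s$. Hence $\E\norm{\tilde g_k-g_k}^2\le e^{-4}\E\norm{g_k}^2\le\frac1{32}\E\norm{g_k}^2$. Using $\norm{a+b}^2\le2\norm a^2+2\norm b^2$ twice,
\[
\E\norm{\tilde g_k-\nabla f(x_k)}^2\le3\,\E\norm{g_k-\nabla f(x_k)}^2+\tfrac18\E\norm{\nabla f(x_k)}^2 .
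\]
Assumption~\ref{a:smooth} makes $f$ $L$-smooth, so
\[
f(x_{k+1})\le f(x_k)-\frac\gamma2\Big(\norm{\nabla f(x_k)}^2+(1-\gamma L)\norm{\tilde g_k}^2-\norm{\tilde g_k-\nabla f(x_k)}^2\Big).
\]
Taking expectations and summing, with $\gamma=1/(4L)$, gives
\[
\cG\le8LF^*-12L^2\cS+3\cE+\cG/8 .
\]
Lemma~\ref{lem:error} states that $\cE\le I\eps/8+\cG/8+3L^2\cS$. Therefore $\cG/2\le8LF^*+3I\eps/8$, and $\cG/I\le16LF^*/I+3\eps/4\le\eps$. \qed

\subsection{Technical lemmas}
In the next two lemmas, expectations are conditional on everything before the poll or calibration. Both bounds are nonincreasing in $b$, so rounding $b$ up preserves them.

\begin{lemma}[Variance of a poll]
\label{lem:poll}
Let $\bar v=\frac1N\sum_nv_n$ and $V=\frac1N\sum_n\norm{v_n}^2$. Then $\Poll_b(v_n)$ has mean $\bar v$ and variance at most $\omega V/b+\nu(b)$.
\end{lemma}

\begin{proof}
Let $n_i$ be the client of job $i$, and let $l_i$ be the number of samples in $y_i$. Since $l_i-1$ is binomial with parameters $i-1$ and $1/N$, we have $\E[1/l_i]=\frac Ni(1-(1-\frac1N)^i)\le\min\{1,N/i\}$. Hence
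\begin{equation}
\label{eq:mean}
\E\norm{y_i-v_{n_i}}^2\le\phi(b)\qquad(i>b).
\end{equation}
With sums over $b<i\le2b$,
\[
b\big(\Poll_b(v_n)-\bar v\big)=\sum_i(U(y_i)-y_i)+\sum_i(y_i-v_{n_i})+\sum_i(v_{n_i}-\bar v).
\]
The first sum has mean zero given all clients and samples. The second has mean zero given the clients. The third has mean zero. The three sums are therefore orthogonal in $L^2$.

By~\eqref{eq:U} and~\eqref{eq:mean}, the first has second moment at most $(\omega-1)b(V+\phi(b))$. The third has second moment at most $bV$. For the second, condition on the clients. Terms of different clients are uncorrelated. If jobs $i'\le i$ share a client, they share $l_{i'}$ samples, so their terms have expected inner product at most $l_{i'}\varsigma^2/(l_{i'}l_i)=\varsigma^2/l_i$. Job $i$ is the later member of at most $2l_i-1$ such ordered pairs. The second moment is thus at most $2b\varsigma^2$. Adding the three bounds proves the lemma.
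\end{proof}

\begin{lemma}[Effect of a calibration]
\label{lem:cal}
Let $V$ and $V'$ be the values of $\frac1N\sum_n\norm{h_n-\nabla F_n(x)}^2$ before and after a calibration of size $b$ at $x$. Then $\E V'\le e^{-b/(\omega N)}V+\phi(b)$.
\end{lemma}

\begin{proof}
Consider job $i>b$, with client $n$. Put $e=h_n-\nabla F_n(x)$ and $\xi=y_i-\nabla F_n(x)$. By~\eqref{eq:U},
\[
\E_U\norm{e+U(\xi-e)/\omega}^2\le\norm e^2+\frac2\omega\ip e{\xi-e}+\frac1\omega\norm{\xi-e}^2=\norm e^2+\frac{\norm\xi^2-\norm e^2}\omega .
\]
The inner products cancel, so the correlation of $e$ and $\xi$ does not matter. Let $V^{(i)}$ be the value of the average after job $i$. Since $n$ is uniform and independent of earlier jobs, $\E\norm e^2=\E V^{(i-1)}$. With~\eqref{eq:mean}, this gives $\E V^{(i)}\le(1-\frac1{\omega N})\E V^{(i-1)}+\frac{\phi(b)}{\omega N}$. Iterate $b$ times.
\end{proof}

\subsection{Bounding the effects of noise, heterogeneity and client quantization}

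\begin{lemma}[Error of the gradient estimates]
\label{lem:error}
$\cE\le I\eps/8+\cG/8+3L^2\cS$.
\end{lemma}

\begin{proof}
By~\eqref{eq:g}, $g_k-\nabla f(x_k)$ is the sum of the errors of one top poll, fewer than $m$ middle polls and at most one bottom poll. Each error has mean zero given the past, so their second moments add. We bound them by Lemma~\ref{lem:poll}, Assumption~\ref{a:smooth}, and $\E\norm{x_k-x_j}^2\le(k-j)\sum_{i=j}^{k-1}d_i$. Write $\nu=\nu(b_1)$, and recall that $\omega/b_1\le1/m^2$.

\emph{Bottom polls.} The error at $k$ has second moment at most $\frac{L^2}m\sum_{i=k'}^{k-1}d_i+\nu$, and it enters one estimate. Each $d_i$ occurs in fewer than $m$ of these sums. The contribution to $\cE$ is at most $L^2\cS+I\nu$.

\emph{Middle polls.} Since $\nu(mb_1)\le\nu/m$, the error at $k$ has second moment at most $\frac{L^2}{m^2}\sum_{i=k-m}^{k-1}d_i+\nu/m$. These index ranges are disjoint, each poll enters at most $m^2$ estimates, and each estimate contains fewer than $m$ such polls. The contribution is at most $L^2\cS+I\nu$.

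\emph{Top polls.} For $m^2\mid k$, let $V_k=\frac1N\sum_n\E\norm{\nabla F_n(x_k)-h_n}^2$ at the start of the poll. Put $\phi=\phi(b_3)$ and $Z_k=\max\{0,V_k-H\eps-2\phi\}$. We claim that
\begin{equation}
\label{eq:Z}
\sum_{m^2\mid k}Z_k\le2\cG+m^2L^2\cS .
\end{equation}
If $H<N$, then $h_n=0$ and $V_k\le\zeta^2+\E\norm{\nabla f(x_k)}^2$. Since $\zeta^2\le H\eps$, the claim follows. If $H=N$, Lemma~\ref{lem:cal} and the choice of $b_0$ give
\[
V_0\le\frac{\zeta^2+\norm{\nabla f(x_0)}^2}{1+\zeta^2/(N\eps)}+\phi\le H\eps+\cG+\phi,
\]
so $Z_0\le\cG$. For $k>0$, the same lemma and $e^{-b_3/(\omega N)}\le\frac14$ give
\[
V_k\le\tfrac12V_{k-m^2}+\tfrac12L^2\E\norm{x_k-x_{k-m^2}}^2+\phi .
\]
Hence $Z_k\le\frac12Z_{k-m^2}+\frac12m^2L^2\sum_{i=k-m^2}^{k-1}d_i$. Summing proves~\eqref{eq:Z}.

We have $b_3\ge16\omega H$ and $\omega\phi/b_3\le\nu(b_3)\le\nu$. The error at $k$ therefore has second moment at most $\eps/16+3\nu+Z_k/(16H)$. It enters at most $m^2$ estimates, and each estimate contains one top poll. By~\eqref{eq:Z} and $m^4\le H$, the contribution is at most $I(\eps/16+3\nu)+\cG/8+L^2\cS$.

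Add the three contributions and use $5\nu\le\eps/16$.
\end{proof}

\subsection{Quantization lemma}

\begin{lemma}[Removing bias with one message]
\label{lem:debias}
For every quantizer $Q_c$, the map~\eqref{eq:debias} satisfies~\eqref{eq:U} with $\omega=2/\delta_c$. It evaluates $Q_c$ an expected $2/\delta_c$ times.
\end{lemma}

\begin{proof}
Continue the recursion for all $j$, independently of $J$. Put $u_j=\frac12Q_c(r_j)$, $a=\delta_c/2$ and $R_j=\E\norm{r_j}^2$, so that $U(v)=u_J/p_J$. The parallelogram law gives
\[
\norm{r_{j+1}}^2+\norm{u_j}^2=\tfrac12\norm{r_j}^2+\tfrac12\norm{r_j-Q_c(r_j)}^2 .
\]
Thus $R_{j+1}+\E\norm{u_j}^2\le(1-a)R_j$. Both sequences decay geometrically, so $\E\,U(v)=\sum_j\E u_j=v-\lim_j\E r_j=v$. The second moment telescopes:
\[
\E\norm{U(v)}^2=\sum_j\frac{\E\norm{u_j}^2}{a(1-a)^j}\le\frac1a\sum_j\Big(\frac{R_j}{(1-a)^{j-1}}-\frac{R_{j+1}}{(1-a)^j}\Big)\le\frac{\norm v^2}a .
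\]
Finally, $\E[J+1]=1/a$.
\end{proof}

\section{Lower bound and proof}
\label{app:lower}

We prove Theorem~\ref{thm:main}(b). Apart from the problem parameters, notation is local to this appendix. Both quantizers are \emph{erasures}: $Q(v)=v$ with probability $\delta$, and $Q(v)=0$ otherwise. They satisfy Definition~\ref{def:q}. Every job at step $t$ has staleness $\min\{t,\tau\}$, and $x^0=0$.

For $2\le M\le N$, split the clients into $M$ groups of sizes $N_h\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$. Put $\lambda_h=N/(MN_h)\in[\frac12,2]$.

\paragraph{Proof sketch.}
The objective is a chain of $D$ links. Each link has a secret direction made of $M$ pieces, one per group. The next link becomes visible only to a client that knows more than half of these pieces. Each link therefore requires finding pieces in the noise, getting enough uploads through, getting a broadcast through, and waiting $\tau$ steps.

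\paragraph{The chain.}
Let $w=(w_1,\dots,w_D)$, where each block $w_j$ consists of $M$ sub-blocks of dimension $d'$. The \emph{piece} $v_{j,h}\in\R^{Md'}$ is supported on sub-block $h$, where its entries are $\pm1/\sqrt{d'}$. All signs are independent and uniform. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0.8]$ and $\pi/2$ on $[0.9,\infty)$, and let $\psi=\sin^2\vartheta$. Define
\[
u_j=\frac1{\sqrt M}\sum_hv_{j,h},\qquad\rho_j=\frac{w_j}{\sqrt{1+\norm{w_j}^2}},\qquad s_j=\ip{u_j}{\rho_j},\qquad\psi_j=\psi(s_j),\qquad\psi_0=1,
\]
and $W_j=\psi_{j-1}\prod_{i=j}^D(1-\psi_i)$. With the absolute constants $A_0=1+2\sup\psi'$, $R_0=10+A_0$ and $\kappa=R_0^{-3}$, set
\[
\Phi=\frac\kappa2\norm w^2-\sum_{j=1}^D\psi_{j-1}(1+s_j),\qquad\Gamma=\sum_{j=1}^DW_js_j,\qquad\Gamma_h=\sum_{j=1}^DW_j\ip{v_{j,h}}{\rho_j}.
\]
For $z\sim\mathrm{Bernoulli}(p)$, let
\[
\Phi_h(w;z)=\Phi(w)+\Gamma(w)-\frac zp\lambda_h\sqrt M\,\Gamma_h(w).
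\]
Averaging over $z$ and over the clients gives $\Phi$, since $\sum_h\frac{N_h}N\lambda_h\sqrt M\,\Gamma_h=\Gamma$.

\subsection{Detailed proof of Theorem~\ref{thm:main}(b).}

\paragraph{Scaling.}
A client of group $h$ has loss $\alpha\beta\,\E_z\Phi_h(x/\beta;z)$. Its gradient calls return $\alpha\nabla\Phi_h(x/\beta;z)$ with a fresh $z$. Take $\alpha=4\sqrt\eps/\kappa$ and $\beta=C\alpha\sqrt M/L$. By Lemma~\ref{lem:smooth}, each loss is $L$-smooth, the heterogeneity is $\cO(M\eps)$, and the variance is $\cO(M\eps(1/p-1))$. Since $\Phi(0)-\inf\Phi\le2D$, the initial gap is $\cO(D\sqrt M\eps/L)$. So there is an absolute $c_1\in(0,\frac18]$ such that all assumptions hold when
\[
M\le\frac{c_1\zeta^2}\eps,\qquad D=\Big\lfloor\frac{c_1LF^*}{\eps\sqrt M}\Big\rfloor,\qquad\frac1p=1+\frac{c_1\sigma^2}{M\eps}.
\]
By Lemma~\ref{lem:grad}, $\norm{\nabla f(x)}^2\ge4\eps$ whenever $s_D<0.9$ at $w=x/\beta$.

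We use $M=2$ and $M=M_*:=\min\{N,\lfloor c_1\zeta^2/\eps\rfloor\}$. If the constant $c$ in the theorem is small, both are admissible, $M_*\ge c_1H/4$, and $M=2$ gives $D\ge2$.

\paragraph{Stages.}
Assume $D\ge2$. Draw in advance, for all steps, the clients, the $P$ values of $z$ for each job, the erasures, and the algorithm's own randomness. Call these the \emph{coins}. They are independent of the pieces.

Let $t_0=0$ and $M'=\lfloor M/2\rfloor$. Stage $j$ starts at step $t_{j-1}$. A job from then on is a \emph{hit} if its upload is not erased and its client has drawn $z=1$ since the stage began, in this job or an earlier one. Let $t_j'$ be the step of the $M'$-th hit. Let $t_j''\ge t_j'$ be the first step whose broadcast is not erased. The next stage starts at $t_j=t_j''+\tau+1$. These times depend only on the coins.

Fix coins with $t_{D-1}\ge T$. In the \emph{ideal run}, calls in stage $j$ are answered as if $\psi_i\equiv0$ for all $i\ge j$. Then $W_j=\psi_{j-1}$ and $W_i=0$ for $i>j$, so $s_j$ cancels in $\Phi+\Gamma$. An ideal answer to group $h$ thus involves only the query, the pieces of blocks before $j$, and, when $z=1$, the piece $v_{j,h}$.

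Let $\mathcal V_j$ consist of the pieces of blocks before $j$, together with the pieces $v_{j,h}$ of the groups that made the first $M'-1$ hits of stage $j$. Induction over jobs and steps gives the following facts about stage $j$ of the ideal run.
\begin{itemize}
\item A client of group $h$ has a state determined by $\mathcal V_j$ until it draws $z=1$, and by $\mathcal V_j$ and $v_{j,h}$ afterwards. This uses that jobs of the stage read only broadcasts made before step $t_j''$.
\item The server's state before step $t_j'$ is determined by $\mathcal V_j$. Indeed, an upload that is not a hit is erased or comes from a client that has not drawn $z=1$.
\item All broadcasts before step $t_j''$ are determined by $\mathcal V_j$, since those from step $t_j'$ on are erased.
\item At the end of the stage, all states are determined by the pieces of blocks $1,\dots,j$.
\end{itemize}
So a query in stage $j$ depends on a fixed set of at most $M/2$ pieces of each block $i\ge j$. These pieces contribute at most $1/\sqrt2<0.71$ to $s_i$. The other pieces are independent of the query, and their contribution has mean zero and variance at most $1/d'$. Likewise, $\xout$ is independent of block $D$.

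Take $d'$ large. By Chebyshev's inequality and a union bound over at most $(TKP+1)D$ events, the following holds with probability at least $7/8$: every query of every stage $j$ has $s_i<0.8$ for all $i\ge j$, and $\xout$ has $s_D<0.8$. On this event the ideal answers are the true ones. The two runs then coincide, and $\norm{\nabla f(\xout)}^2\ge4\eps$.

Suppose that each stage is shorter than $\ell$ with probability at most $\frac14$. By Markov's inequality, with probability at least $\frac12$, at least half of the first $D-1$ stages have length at least $\ell$. In that case $t_{D-1}\ge\ell D/4$. If $T\le\ell D/4$, we get $\E\norm{\nabla f(\xout)}^2\ge\frac12\cdot\frac78\cdot4\eps>\eps$ on average over the pieces, and hence for some fixed pieces. Accuracy $\eps$ on all instances therefore requires
\begin{equation}
\label{eq:stage}
T>\ell D/4 .
\end{equation}
It remains to bound $T$ below by a constant multiple of each summand of~\eqref{eq:T}. Note that the coins from step $t_{j-1}$ on are independent of the earlier ones.

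\paragraph{Staleness and server quantization.}
Take $M=2$, so that $D$ has order $LF^*/\eps$. A stage lasts at least $\tau+(t_j''-t_j'+1)$ steps, and the bracket is geometric with parameter $\delta_s$. Thus~\eqref{eq:stage} holds with $\ell=\tau+1/(4\delta_s)$.

\paragraph{Noise.}
Take $M=2$ and put $B'=1/(Pp)\ge c_1B/2$. A stage shorter than $\ell$ has a hit among its first $\lfloor K\ell\rfloor$ jobs. This needs some $z=1$, so its probability is at most $K\ell/B'$. Moreover, the client of job $i$ runs $1+(i-1)/N$ of the first $i$ jobs in expectation. The probability is therefore also at most $K\ell\,\delta_c(1+K\ell/N)/B'$. Thus~\eqref{eq:stage} holds with each of
\[
\ell=\frac{B'}{4K},\qquad\ell=\frac1K\min\Big\{\frac{B'}{8\delta_c},\sqrt{\frac{NB'}{8\delta_c}}\Big\}.
\]

\paragraph{Start-up.}
Here we use a different instance, with $M=M_*$ and exact gradients. On $\R^M$, give group $h$ the loss $\frac L2\norm x^2-\frac{\zeta}{\sqrt2}\lambda_h\xi_hx_h$, where the $\xi_h$ are independent uniform signs. Then $\nabla f(x)=Lx-\zeta\xi/(\sqrt2M)$, and the heterogeneity is at most $\frac{\zeta^2}{2M}\sum_h\lambda_h\le\zeta^2$. The initial gap is $\zeta^2/(4LM)$. For $M=N$, this is at most $F^*$ by hypothesis. For $M<N$, it is at most $\eps/(2c_1L)\le F^*$.

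A job delivers an upload from group $h$ with probability $\delta_cN_h/N\le\min\{\frac23,2\delta_c/M\}$. Since $1-u\ge e^{-2u}$ on $[0,\frac23]$, the group is never heard with probability at least $e^{-4\delta_cKT/M}$. Given this event, $\xout$ is independent of $\xi_h$. Summing over the coordinates,
\[
\E\norm{\nabla f(\xout)}^2\ge\frac{\zeta^2}{2M}e^{-4\delta_cKT/M}.
\]
Accuracy $\eps$ thus requires
\begin{equation}
\label{eq:start}
T\ge\frac M{4K\delta_c}\log\frac{\zeta^2}{2M\eps}\ge\frac M{8K\delta_c}\log\Big(1+\frac{\zeta^2}{M\eps}\Big)\ge\frac M{4K\delta_c},
\end{equation}
where we used $\zeta^2/(M\eps)\ge8$. For $M=N$, the middle expression gives the last summand of~\eqref{eq:T}. For $M<N$, the last expression does, since $M\ge\frac{c_1\zeta^2}{2\eps}\ge\frac{c_1}2N\log(1+\frac{\zeta^2}{N\eps})$.

\paragraph{Heterogeneity.}
Return to the chain, with $M=M_*$. A job is a hit with probability at most $\delta_c$. If $D\ge2$, Markov's inequality gives~\eqref{eq:stage} with $\ell=M'/(4K\delta_c)$. This bound has order $LF^*\sqrt H/(\eps K\delta_c)$. If $D<2$, then $LF^*\sqrt M/\eps<2M/c_1$, and~\eqref{eq:start} gives the same order. All summands of~\eqref{eq:T} are now covered. \qed

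\subsection{Lemmas on the chain}

\begin{lemma}[Bounds independent of the chain length]
\label{lem:smooth}
The Hessian of $\Phi$, and the gradients and Hessians of $\Gamma$ and $\Gamma_h$, are bounded in norm by an absolute constant.
\end{lemma}

\begin{proof}
Let dots denote derivatives along a line with unit direction $e=(e_1,\dots,e_D)$. The map $w_j\mapsto\rho_j$ has first and second derivatives bounded independently of the dimension. So for any unit vectors $a_j$, the functions $y_j=\ip{a_j}{\rho_j}$ satisfy $|y_j|\le1$, $|\dot y_j|\le C\norm{e_j}$ and $|\ddot y_j|\le C\norm{e_j}^2$. The same derivative bounds hold for $s_j$, $\psi_j$ and $\theta_j:=\vartheta(s_j)$. Each summand of $\Phi$ involves two adjacent blocks, so $|\ddot\Phi|\le\kappa+C\sum_j\norm{e_j}^2\le C$.

Both $\Gamma$ and $\Gamma_h$ have the form $\sum_jW_jy_j$. By the product rule, it suffices to bound $\sum_j(|W_j|+|\dot W_j|+|\ddot W_j|)$. Consider the unit vector $\Lambda=\bigotimes_{i=1}^D(\cos\theta_i,\sin\theta_i)$, indexed by binary strings of length $D$. Then $W_j$ is the sum of the squared entries over the strings whose last $1$ is in position $j-1$; for $j=1$, take the zero string. These sets of strings are disjoint, so Cauchy--Schwarz gives
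\[
\sum_jW_j\le1,\qquad\sum_j|\dot W_j|\le2\norm{\dot\Lambda},\qquad\sum_j|\ddot W_j|\le2\norm{\dot\Lambda}^2+2\norm{\ddot\Lambda}.
\]
Let $\Lambda^i$ and $\Lambda^{il}$ arise from $\Lambda$ by replacing the indicated factors with $(-\sin,\cos)$. Together with $\Lambda$, they are orthonormal, and
\[
\dot\Lambda=\sum_i\dot\theta_i\Lambda^i,\qquad\ddot\Lambda=\sum_i\ddot\theta_i\Lambda^i-\sum_i\dot\theta_i^2\Lambda+2\sum_{i<l}\dot\theta_i\dot\theta_l\Lambda^{il}.
\]
Both norms are at most $C$, because $\sum_i(\dot\theta_i^2+|\ddot\theta_i|)\le C$.
\end{proof}

\begin{lemma}[Large gradient before the last link]
\label{lem:grad}
If $s_D<0.9$, then $\norm{\nabla\Phi}\ge\kappa/2$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $s_j<0.9$, so that $\psi_{j-1}=1$. With $R=\sqrt{1+\norm{w_j}^2}$,
\[
g:=\nabla_{w_j}\Phi=\kappa R\rho_j-A\,(u_j-s_j\rho_j)/R .
\]
Here $A=1+\psi'(s_j)(1+s_{j+1})$ for $j<D$ and $A=1$ for $j=D$, so $1\le A\le A_0$. Thus
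\[
\ip g{\rho_j}=\kappa(R-1/R)-As_j/R^3,\qquad\ip g{u_j}=\kappa Rs_j-A(1-s_j^2)/R .
\]
If $R>R_0$, the first is at least $\kappa(R_0-1-A_0)\ge\kappa$. If $R\le R_0$ and $|s_j|\le0.9$, the second is at most $R_0^{-2}-0.19/R_0\le-\kappa$, since $R_0\ge11$. If $s_j<-0.9$, the second is at most $-0.9\kappa$. The lemma follows, as $\norm{\rho_j}\le1=\norm{u_j}$.
\end{proof}

\section{Proof of the sharper bound for QAFeL}
\label{app:qafel}

We prove Proposition~\ref{prop:qafel}. Following~\cite{stich}, we treat the mean and the noise of each update separately. Write $x^{t+1}=x^t-\gamma(\mu_t+\xi_t)$, where $\mu_t$ is determined by the earlier steps and $\xi_t$ has conditional mean zero. Put $m_t=\E\norm{\mu_t}^2$, $v_t=\E\norm{\xi_t}^2$, $G_t=\E\norm{\nabla f(x^t)}^2$, and
\[
A_t=\frac{L^2}N\sum_n\E\norm{x^t-\hat x^{t-\tau_n(t)}}^2 .
\]
The same letters without subscripts denote sums over $t<T$. Terms with negative indices are zero. The constants $C$ below do not depend on $c\le\frac12$.

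\paragraph{Local drift.}
Fix a job of client $n$ and its starting point $y_0$. Then
\[
\frac{y_0-y_P}{\eta_\ell P}=\nabla F_n(y_0)+\bar\xi+\frac1P\sum_{p<P}\big(\nabla F_n(y_p)-\nabla F_n(y_0)\big),
\]
where $\bar\xi$ has mean zero and variance at most $\sigma^2/P$. Let $Y=\max_{p\le P}(\E\norm{y_p-y_0}^2)^{1/2}$. The same decomposition of $y_p-y_0$ and Minkowski's inequality give $Y\le\eta_\ell P(\norm{\nabla F_n(y_0)}+\sigma/\sqrt P)+\lambda Y$. The last term in the display therefore has root mean square at most $LY\le2\lambda(\norm{\nabla F_n(y_0)}+\sigma/\sqrt P)$.

Averaged over the client and the past, $\norm{\nabla F_n(y_0)}^2$ is at most $2(\zeta^2+G_t+A_t)$. The $K$ jobs of a step are conditionally independent, so~\eqref{eq:U} gives
\begin{equation}
\label{eq:drift}
\E\norm{\mu_t-\nabla f(x^t)}^2\le2A_t+C\lambda^2(\Sigma^2+G_t+A_t),\qquad v_t\le\frac{C\omega}K(\Sigma^2+G_t+A_t).
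\end{equation}

\paragraph{Staleness and quantization.}
Let $e_t=\E\norm{x^t-\hat x^t}^2$ and $w_t=\gamma^2(2m_t/\delta_s+v_t)$. Definition~\ref{def:q} and Young's inequality give
\[
e_{t+1}\le(1-\delta_s)\big(\E\norm{x^t-\hat x^t-\gamma\mu_t}^2+\gamma^2v_t\big)\le(1-\delta_s/2)e_t+w_t .
\]
Since $e_0=0$, this yields $\sum_{t<T}e_t\le\frac2{\delta_s}\sum_{t<T}w_t$. For $\max\{0,t-\tau\}\le s\le t$, we also have
\[
e_s\le e_{t-\tau}+\sum_{i=t-\tau}^{t-1}w_i,\qquad\E\norm{x^t-x^s}^2\le2\gamma^2\sum_{i=t-\tau}^{t-1}(\tau m_i+v_i),
\]
where the second bound uses the orthogonality of the $\xi_i$. Summing over $t$ and using $\gamma L\Theta\le c$,
\begin{equation}
\label{eq:A}
A\le C\gamma^2L^2(\Theta^2m+\Theta v)\le Cc\,(m+\gamma Lv).
\end{equation}

\paragraph{Descent.}
Put $X=A+\gamma Lv$. By~\eqref{eq:drift}, \eqref{eq:A} and $\gamma L\omega/K\le c$,
\[
X\le Cc\,(m+G+X)+C\frac{\gamma L\omega}KT\Sigma^2 .
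\]
For small $c$, the term in $X$ on the right is absorbed. Next, $L$-smoothness gives
\[
\E f(x^{t+1})\le\E f(x^t)-\frac\gamma2\Big(G_t+(1-\gamma L)m_t-\E\norm{\mu_t-\nabla f(x^t)}^2-\gamma Lv_t\Big).
\]
Sum over $t$, and use~\eqref{eq:drift} and $\gamma L\le\frac12$, to obtain
\[
G+\frac m2\le\frac{2F^*}\gamma+2X+C\lambda^2(T\Sigma^2+G+X).
\]
Insert the bound on $X$. For small $c$, the terms in $G$ and $m$ on the right are absorbed by the left side. Dividing by $T$ proves the proposition. \qed

\end{document}
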